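\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newenvironment{pfof}{\noindent{\em Proof:} }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Profit Maximizing Prior-free Procurement\\ with Any Number of Complementary Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study prior-free procurement auctions in which a buyer purchases $d$ divisible inputs, each from its own set of strategic sellers, and earns a revenue that is a known concave function of the $d$ quantities. The inputs may be complements, and the profit margin may be arbitrarily thin. We give truthful auctions that never lose money and whose competitive ratios are absolute constants, independent of $d$ and of the revenue function. Three scenarios are covered.
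First, for sellers with unit capacities, we turn any $\beta$-competitive digital goods auction into a $(2\beta+1)$-competitive procurement auction, which gives a ratio of $5.86$. The benchmark is the best profit from one price per input, where every price in use must attract two sellers.
Second, we let per unit costs and capacities both be private, assuming that capacities cannot be overstated. We obtain a constant ratio against the best prices when the largest willing seller of each input is disregarded. The case $d=1$ answers a question of Ray, Mandal and Narahari.
Third, we let a unit of an input be a basis of a matroid of sellers, such as a spanning tree. We obtain a constant ratio against the most profitable combination of VCG purchases, with no large market assumption.
\end{abstract}

\section{Introduction}

Most firms do not resell what they buy unchanged. A manufacturer assembles many components into a product. A carrier leases capacity on many links and sells connections between their endpoints. A cloud broker packages processors, storage and bandwidth. Each of these buyers deals with several supply markets at once, and what she buys in one may be worthless unless she buys matching amounts in the others.

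If the distributions of the sellers' costs are known, Myerson's theory \cite{myerson} describes how such a buyer should maximize her profit. A \emph{prior-free} auction has to learn suitable prices from the bids themselves. For a single input this is known to cost only a constant factor. With many inputs one would expect a larger loss, since one badly chosen price can halt production, and a slight overpayment in every market can consume the whole margin. This paper shows that the loss remains a constant, for every concave revenue function and any number of inputs.

\section{Prior Art and Contributions}

Iyengar and Kumar \cite{ik} derived Bayesian optimal auctions for a buyer who procures one good from capacitated sellers and resells it. Ray, Mandal and Narahari \cite{rmn} studied the prior-free version, which is our starting point. For unit capacities and concave revenue, they gave a $4$-competitive auction against the best single price that buys from at least two sellers. For private capacities, they obtained the ratio $4a_{\max}/a_{\min}$, where $a_{\max}$ and $a_{\min}$ are the extreme capacities. That result needs linear revenue, and they left the concave case open.

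\subsection{Related Work and Research Gaps}

Competitive auctions were introduced for digital goods by Goldberg et al.\ \cite{ghksw}, and Chen, Gravin and Lu \cite{cgl} found the optimal ratio. Devanur, Hartline and Yan \cite{dhy} treat multi-unit, matroid and downward-closed environments. In all of these settings an agent can be dropped without harming the trades made with the others. Complementary inputs lack this property.

The closest works that allow complements are the following two. Deshmukh et al.\ \cite{dghk} give constant-competitive double auctions, in which two markets must trade equal quantities. Cary et al.\ \cite{cfhk} consider a buyer of disjoint bases of one matroid, whose benchmark is the most profitable VCG purchase. Their random sampling auction is shown to earn a constant fraction of it when the optimal number of bases is at least of the order of the logarithm of the rank. They also show that their approach fails outside matroids.

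Supply chains and networks have been studied mainly with welfare as the objective \cite{bnp,bw,ggp}, building on McAfee's trade reduction \cite{mcafee}. The profit of an intermediary in several goods has been studied with known priors \cite{cll} and with online arrivals \cite{ablv}. We know of no earlier constant prior-free guarantee for a general concave function of many inputs. The next example shows why random sampling does not provide one.

\begin{example}
Let the revenue be $\min_j q_j$, where $q_j$ is the quantity of input $j$. Each input has two unit capacity sellers with cost $(1-\epsilon)/d$, so the optimal profit is $2\epsilon$. If the sellers are split at random, both halves can produce with probability only $2^{-d}$. Moreover, paying $1/(1-\epsilon)$ times the right prices leaves no profit.
\end{example}

\subsection{Contributions}

We assume that inputs are divisible and that each seller is active in one market. For any number of inputs and any concave revenue function, we prove three results.
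\begin{enumerate}
\item For unit capacities, there is a $5.86$-competitive auction against the $d$-input version of the benchmark of \cite{rmn} (Theorem~\ref{unit}). No ratio below $2.42$ is possible even for $d=1$.
\item For private capacities that cannot be overstated, there is a constant-competitive auction against the best prices when the largest willing seller in each market is disregarded (Theorem~\ref{cap}). Its case $d=1$ settles the concave case left open in \cite{rmn} (Corollary~\ref{share}).
\item For matroid markets, there is a constant-competitive auction against the best VCG purchases (Theorem~\ref{mat}). Its case $d=1$ removes the large market condition of \cite{cfhk}. If sellers are indivisible, as they are there, the auction is truthful in expectation (Corollary~\ref{trees}).
\end{enumerate}
The constants in the last two results are large, and we have not optimized them.

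Our auctions fix the quantities before they learn any prices. The buyer first acts as a price taker against understated supply curves. This coordinates the markets, but it may earn nothing. Each market then delivers \emph{exactly} the quantity ordered. Discounts are obtained by shifting parts of that order between its sellers, so a pricing error never disturbs production. Convex duality reduces the analysis to one inequality per market, and no event has to hold in all markets at once.

Several ingredients are borrowed. Understating supply is a form of trade reduction \cite{mcafee}. Running a digital goods auction on the winners of an earlier stage appears in \cite{ghksw,ah,dhy}, and ranking agents by virtual values estimated from a sample appears in \cite{dhy}. What is new is the reduction to fixed quantities, and the auctions that extract profit under this constraint.

\section{Sellers with Unit Capacities}

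There are $d$ inputs. Input $j$ is offered by a finite set of sellers, called \emph{market} $j$, and these sets are disjoint. From quantities $q=(q_1,\dots,q_d)$ the buyer earns $R(q)$. Throughout the paper, $R:\mathbb{R}_+^d\to\mathbb{R}\cup\{-\infty\}$ is publicly known, concave and upper semicontinuous, with $R(0)=0$. The value $-\infty$ marks infeasible plans. Examples include $\min_j q_j$, concave Cobb--Douglas functions, the maximum flow in a network with link capacities $q$, and the value of a packing linear program with resource vector $q$.

\subsection{Procurement Auction}

Seller $i$ has a private cost $c_i\in\mathbb{R}$ per unit and can supply any amount $x_i\in[0,1]$. If he is paid $P_i$, his utility is $P_i-c_ix_i$. Equal costs are ranked by a fixed order of the sellers. The buyer's profit is $R(q)-\sum_iP_i$.

An auction is \emph{truthful} if, for every outcome of its coins, reporting truthfully is a dominant strategy and gives nonnegative utility. Write $x_i(z)$ for the allocation of seller $i$ when he reports cost $z$ and everything else is fixed. All our auctions pay
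\begin{equation}\label{pay}
P_i=c_ix_i+\int_{c_i}^\infty x_i(z)\,dz .
\end{equation}
This is truthful when $x_i(z)$ is nonincreasing and the integral is finite \cite{myerson,at}. Suppose that in some market a seller who reports more than $p$ always gets nothing. Then (\ref{pay}) gives, in that market,
\begin{equation}\label{save}
p\sum_i x_i-\sum_iP_i=\sum_{i:\,c_i\le p}\ \int_{c_i}^{p}\bigl(x_i-x_i(z)\bigr)\,dz .
\end{equation}

\subsection{Prior-Free Benchmarks}

Each of our benchmarks specifies a set $O_j$ of pairs $(y,p)$ for market $j$. A pair means that $y\ge0$ units may be bought at price $p$ per unit, and $y=0$ is always allowed. Define
\[
\F=\sup\Bigl\{R(y)-\sum_jp_jy_j:\ (y_j,p_j)\in O_j\ \forall j\Bigr\},
\qquad
G_j(\pi)=\sup_{(y,p)\in O_j}y(\pi-p).
\]
Thus $G_j(\pi)$ is the benchmark of market $j$ alone when a unit is worth $\pi$. An auction is \emph{$\gamma$-competitive} if its expected profit is at least $\F/\gamma$ on every bid profile.

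A market in which the benchmark can buy nothing is deleted by fixing $q_j=0$. Whether this happens will never depend on the bids. We drop the index $j$ when discussing one market.

\subsubsection*{Optimal Prices with Two Willing Sellers ($\F^{(2)}$).}
Unrestricted prices cannot be matched even for $d=1$ \cite{rmn}. For unit capacities we therefore allow $(y,p)$ if at least $\max(2,y)$ sellers have cost at most $p$. If $c_{[k]}$ is the $k$-th lowest cost in the market, then
\[
G(\pi)=\max\Bigl(0,\ \max_{k\ge2}k(\pi-c_{[k]})\Bigr).
\]
For $d=1$ this benchmark is at least the benchmark $\F^{(2)}$ of \cite{rmn}.

\subsection{Quantity-First Auctions}

The following scheme is used in all three scenarios. The bids in market $j$ determine, without any coins, a \emph{supply curve} $s_j$. It is a nondecreasing, right-continuous step function of the price, with finitely many steps. It is zero at low prices, and $s_j(\infty)>0$. Let
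\[
\Psi_j(y)=\int_0^y\min\{p:s_j(p)\ge t\}\,dt\qquad\text{for }0\le y\le s_j(\infty),
\]
and let $\Psi_j=+\infty$ elsewhere.
\begin{enumerate}
\item Phase I: let $q$ be the lexicographically least maximizer of $R(y)-\sum_j\Psi_j(y_j)$.
\item Phase II: in each market $j$, buy exactly $q_j$ units, by a rule that uses only $q_j$, the bids in that market, and coins.
\end{enumerate}
Sellers are paid by (\ref{pay}), applied to the two phases together. The \emph{frozen payment} $\bar P_j(q_j)$ is the total that (\ref{pay}) would give in market $j$ if $q_j$ did not respond to the bids.

\begin{lemma}\label{phase1}
\begin{enumerate}
\item[(a)] There is $\pi\in\mathbb{R}^d$ such that $q$ maximizes $R(y)-\pi\cdot y$, and $s_j(\pi_j-)\le q_j\le s_j(\pi_j)$ for all $j$.
\item[(b)] If one curve $s_j$ is replaced by $s_j'\ge s_j$, the new outcome $q'$ has $q_j'\ge q_j$. If also $s_j'(\infty)=s_j(\infty)$ and $\Psi_j-\Psi_j'$ is constant on $[q_j,s_j(\infty)]$, then $q'=q$.
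\end{enumerate}
\end{lemma}
\begin{pfof}
(a) The function $\Psi=\sum_j\Psi_j$ is polyhedral and convex, and its domain is a box with positive sides. The box meets the relative interior of the domain of $R$, as one sees by scaling a relative interior point towards $0$. Under this condition the subdifferential of $\Psi-R$ is the sum of those of $\Psi$ and $-R$ \cite[Theorem 23.8]{rock}. Hence some supergradient $\pi$ of $R$ at $q$ has $\pi_j\in\partial\Psi_j(q_j)$ for all $j$. The latter condition is the stated pair of inequalities.

(b) The new objective exceeds the old one by $\Psi_j-\Psi_j'$, which is nondecreasing on $[0,s_j(\infty)]$. Suppose that $q'_j\le s_j(\infty)$ and that this excess is at least as large at $q_j$ as at $q_j'$. Then $q$ and $q'$ both maximize both objectives, and the tie-breaking rule forces $q'=q$. This excludes $q_j'<q_j$, and it then gives the second claim.
\end{pfof}

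Call a market \emph{$\gamma$-good}, where $\gamma\ge1$, if three conditions hold. Its sellers find the auction truthful. Their total payment is at most the frozen payment. Finally, for all numbers $\pi,q$ with $s(\pi-)\le q\le s(\pi)$,
\begin{equation}\label{local}
\pi q-\bar P(q)\ge0\ \text{ for all coins},\qquad \E\bigl[\pi q-\bar P(q)\bigr]\ge G(\pi)/\gamma .
\end{equation}

\begin{lemma}\label{compose}
If every market is $\gamma$-good, the auction is truthful, never loses money, and is $\gamma$-competitive.
\end{lemma}
\begin{pfof}
Take $\pi$ from Lemma~\ref{phase1}(a), and let $\Pi=R(q)-\pi\cdot q\ge R(0)=0$. Neither $\pi$ nor $q$ depends on the coins. The profit is at least $\Pi+\sum_j(\pi_jq_j-\bar P_j(q_j))$. This is nonnegative, and its mean is at least $\Pi+\sum_jG_j(\pi_j)/\gamma$. For any pairs $(y_j,p_j)\in O_j$,
\[
R(y)-p\cdot y=\bigl(R(y)-\pi\cdot y\bigr)+\sum_jy_j(\pi_j-p_j)\le\Pi+\sum_jG_j(\pi_j).
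\]
So $\F$ is at most $\gamma$ times the expected profit.
\end{pfof}

\subsubsection*{Ladders.}
A \emph{ladder} for a market has levels $l=1,\dots,L$ with quantities $0<Q_1<\dots<Q_L$, all fixed in advance. The bids determine prices $\tau_1\le\dots\le\tau_L$ and shortlists of sellers $W_1\subseteq\dots\subseteq W_L$. Level $l$ has a rule that buys exactly $Q_l$ units from $W_l$, with each allocation nonincreasing in the seller's own cost. Its \emph{saving} is $\tau_lQ_l$ minus its total payment under (\ref{pay}). Put $\tau_{L+1}=\infty$. We require the following.
\begin{enumerate}
\item[(L1)] Each $\tau_l$ is nondecreasing in every cost. If a member of $W_l$ lowers his cost, $W_l$ and $\tau_l$ do not change.
\item[(L2)] The saving of level $l$ is nonnegative, and its mean is at least $G(\tau_l)/\gamma$.
\item[(L3)] $G(\tau_1)=0$, and the slope of $G$ on $(\tau_l,\tau_{l+1})$ is at most $\gamma Q_l$.
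\end{enumerate}
Add a level $0$ that buys $Q_0=0$ and has $\tau_0=-\infty$. The supply curve is $s(p)=\max\{Q_l:\tau_l\le p\}$. If $q=(1-\theta)Q_{l-1}+\theta Q_l$ with $0<\theta\le1$, Phase II takes the same convex combination of the allocations of levels $l-1$ and $l$.

\begin{lemma}\label{ladder}
A market with a ladder satisfying (L1)--(L3) is $\gamma$-good.
\end{lemma}
\begin{pfof}
Let $Q_{l-1}<q\le Q_l$, and let seller $i$ have a positive allocation. Then $i\in W_k$ for all $k\ge l$. If he lowers his cost, the prices $\tau_k$ with $k\ge l$ stay fixed and the others do not rise. By Lemma~\ref{phase1}(b), $q$ stays fixed, so his allocation does not fall. This proves truthfulness. It also shows that all reports giving him a positive allocation lead to the same $q$. Hence he is paid at most his frozen payment.

By (L2) and (L3), level $l$ satisfies (\ref{local}) for all finite $\pi\in[\tau_l,\tau_{l+1}]$, and this includes $l=0$. Now let $s(\pi-)\le q\le s(\pi)$. If $q=Q_l$, then $\pi\in[\tau_l,\tau_{l+1}]$. If $Q_{l-1}<q<Q_l$, then $\pi=\tau_l$, and we average the inequalities of levels $l-1$ and $l$.
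\end{pfof}

\subsection{Quantity-First Procurement Auction (QFPA)}

A truthful digital goods auction $\D$ offers each bidder a price that does not depend on his own bid. It is $\beta$-competitive if, on values $w_1\ge w_2\ge\dots\ge0$, its expected revenue is at least $\max_{k\ge2}kw_k/\beta$. This forces $\beta\ge2$. The optimal ratio increases with the number of bidders to a limit between $2.42$ and $2.43$ \cite[Theorem 2]{cgl}.

Given $\D$, put $\eta=\beta/(2\beta+1)$. In a market with $n$ sellers, QFPA uses the following ladder, with $Q_l=l$.

Level $1$ buys one unit from the cheapest seller, who forms $W_1$, and has $\tau_1=c_{[2]}$. There is a level $l\ge2$ whenever $2l<n$. Its shortlist is the $2l$ cheapest sellers, its price is $\tau_l=c_{[2l+1]}$, and its rule is as follows.
\begin{enumerate}
\item Call the $l$ cheapest sellers \emph{leaders} and the next $l$ \emph{runners-up}.
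\item Run $\D$ on the leaders, listed in the fixed order, with values $\tau_l-c_i$. Let $y_i=1$ if leader $i$ wins and $y_i=0$ otherwise. Let $\bar y$ be the average of the $y_i$.
\item Buy $1-\eta+\eta y_i$ from leader $i$, and $\eta(1-\bar y)$ from each runner-up.
\end{enumerate}
In words, each leader is asked for a discount on a part $\eta$ of his order, and that part goes to the runners-up if he refuses. The total is always $l$.

\begin{theorem}\label{unit}
Let the sellers have divisible unit capacities, and let $\D$ be $\beta$-competitive. For every $d$ and every concave $R$, QFPA is truthful, never loses money, and is $(2\beta+1)$-competitive against $\F^{(2)}$. In particular, the ratio $5.86$ is achievable.
\end{theorem}
\begin{pfof}
By Lemmas~\ref{compose} and~\ref{ladder}, it suffices to check the ladder with $\gamma=2\beta+1$. Condition (L1) is immediate. For (L3), we have $G(c_{[2]})=0$. If $\pi<\tau_{l+1}$, at most $2l+2$ sellers cost less than $\pi$, so the slope of $G$ is at most $2l+2\le\gamma l$. Level $1$ is a Vickrey auction, and its saving is $0=G(\tau_1)$.

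Fix $l\ge2$ and write $\tau=\tau_l$. While a seller remains a leader, the set of leaders and $\tau$ are fixed. His allocation is then nonincreasing in his cost and at least $1-\eta$. While he is a runner-up, it is constant and at most $\eta<1-\eta$. After that it is zero. So the rule is monotone, and its saving is given by (\ref{save}) with $p=\tau$. Every term there is nonnegative.

For a leader $i$, let $y_i(z)$ be his outcome in $\D$ with value $\tau-z$, keeping the set of leaders fixed. His payment in $\D$ is $\int_{c_i}^{\tau}(y_i-y_i(z))\,dz$. For $c_i<z<c_{[l+1]}$ we have $x_i-x_i(z)=\eta(y_i-y_i(z))$. For $c_{[l+1]}<z<\tau$ we have $x_i(z)\le\eta$, and so
\[
x_i-x_i(z)\ge1-2\eta+\eta\bigl(y_i-y_i(z)\bigr).
\]
Integrate and sum over the leaders. Since $1-2\eta=\eta/\beta=1/\gamma$, the expected saving is at least
\[
\frac1\gamma\Bigl[\,l(\tau-c_{[l+1]})+\max_{2\le k\le l}k(\tau-c_{[k]})\Bigr].
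\]
The bracket is at least $k(\tau-c_{[k]})$ for $2\le k\le l$. It is also at least $2l(\tau-c_{[l+1]})$, which covers $l<k\le2l$. For $k>2l$ we have $\tau-c_{[k]}\le0$. So the bracket is at least $G(\tau)$, and (L2) holds.
\end{pfof}

For $d=1$ and linear $R$ the problem is a digital goods auction, so no ratio below $2.42$ is possible \cite{ghksw}.

\begin{example}
The signs of the costs played no role. A consumer who values up to one unit of an output at $v$ per unit acts as a seller with cost $-v$. Let $R$ be $0$ on a closed convex set of input--output plans containing $0$, and $-\infty$ elsewhere. Theorem~\ref{unit} then applies to a firm with an arbitrary convex technology that knows neither its supply nor its demand.
\end{example}

\section{Sellers with Non-Unit Strategic Capacities}

\subsection{Setup}

Seller $i$ can now supply any amount up to a private capacity $a_i>0$. As in \cite{ik,rmn}, he may understate it but cannot overstate it. Suppose that $x_i$ is nonincreasing in his reported cost and nondecreasing in his reported capacity. Then the payments (\ref{pay}) are truthful \cite{ik}. Indeed, for any reported capacity the true cost is a best report. It yields utility $\int_{c_i}^\infty x_i(z)\,dz$, which is nondecreasing in the reported capacity.

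Fix a market with seller set $N$. For $X\subseteq N$ let $a(X)=\sum_{i\in X}a_i$ and $X_p=\{i\in X:c_i\le p\}$. Define
\[
S(p)=a(N_p),\qquad T_X(p)=a(X_p)-\max_{i\in X_p}a_i,\qquad T=T_N,
\]
where an empty maximum is $0$. The value $T_X(p)$ does not fall when a seller joins $X_p$ or a capacity grows. Let $M(p)\le T(p)$ be the second largest capacity in $N_p$, or $0$ if $|N_p|<2$.

\subsection{Prior-Free Benchmark}

The benchmark $\F^-$ allows the pairs $(y,p)$ with $y\le T(p)$. It is the best profit from a plan and prices that remain workable if any one seller withdraws from each market. Here $G(\pi)=\sup_pT(p)(\pi-p)$.

\subsection{Quantity-First Procurement Auction with Capacity (QFPAC)}

The supply curve is $s=T/4$. Phase II picks one of the three rules below uniformly at random. Each rule places \emph{lots} in a queue, and fills them in order until $q$ units have been bought.

\subsubsection*{Rule 1 (Cheapest First).}
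Seller $i$ has one lot, of size $a_i$. Lots are ordered by cost.

\subsubsection*{Rule 2 (Bonus for Size).}
Lots are again ordered by cost. The lot of seller $i$ has size $\frac14a_i+\frac14\max(0,a_i-a_i')$. Here $a_i'$ is the largest capacity of a seller ahead of him, or $0$ if there is none.

\subsubsection*{Rule 3 (Bonus for Price).}
Split $N$ into $A$ and $B$ by independent fair coins, and let $H(z)=\sup_pT_B(p)(z-p)\ge0$. Call $p$ \emph{optimal at $z$} if it is the cost of a member of $B$, $T_B(p)>0$, and $T_B(p)(z-p)=H(z)$. Such a price satisfies $p\le z$. Define
\[
\phi(c)=\min\{z:\text{some }p\ge c\text{ is optimal at }z\},
\]
with $\phi(c)=\infty$ if there is no such $z$. Then $\phi$ is nondecreasing and $\phi(c)\ge c$.

Every seller has a \emph{base lot} of size $a_i/4$ with priority $c_i$. Every $i\in A$ also has a \emph{bonus lot} of size $a_i/4$ with priority $\phi(c_i)$. Lots are filled in increasing order of priority. At equal priority the base lots come first, in the fixed order. The bonus lots are then filled simultaneously, in proportion to their sizes.

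\begin{lemma}\label{captruth}
QFPAC is truthful and pays at most the frozen payments. If $q\le s(\pi)$ is frozen, a seller who changes his reported cost to $z>\pi$ gets nothing.
\end{lemma}
\begin{pfof}
Under each rule, the other sellers in $N_\pi$ have lots of total size at least $T(\pi)/4\ge q$ ahead of such a seller. This proves the last claim.

Every allocation is nondecreasing in $q$. We claim that, for fixed $q$, it does not fall when the seller lowers his cost or raises his capacity. Under Rules 1 and 2, his lot does not shrink and the total ahead of it does not grow.

Under Rule 3, first let $i\in B$. The prices optimal at any $z<c_i$ are the same for $B$ as for $B\setminus\{i\}$. So the lots ahead of his only lot can be computed without him. Their total is independent of $a_i$ and nondecreasing in $c_i$, as required.

Now let $i\in A$. His report affects neither $\phi$ nor the lots of the others. Describe a moment of the filling process by the current priority, the current base lot or group of bonus lots, and the fraction of it that is filled. A lower cost or a larger capacity weakly raises the amount bought from him by each moment, and leaves the other sellers' amounts unchanged. So the process stops no later, the others supply no more, and he supplies no less.

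Finally, a lower cost or a larger capacity weakly raises $s$, and hence $q$, by Lemma~\ref{phase1}(b). The overall allocation is therefore monotone in both reports. For $z>c_i$ it is at most the frozen allocation, which bounds the payment.
\end{pfof}

Fix $\pi$ and $q$ with $T(\pi-)\le4q\le T(\pi)$, and write $G=G(\pi)$. Let $V_r=\pi q-\bar P(q)$ under Rule $r$. In the rest of this section, $x_i(z)$ is computed with $q$ frozen. By Lemma~\ref{captruth}, $V_r$ is given by (\ref{save}) with $p=\pi$, and all integrands there are nonnegative. We may assume $G>0$, which forces $q>0$. Put
\[
u=\min\{z:S(z)\ge2q\}\le\pi,\qquad
\Lambda=\int_{-\infty}^uM(z)\,dz+\int_u^\pi T(z)\,dz .
\]
We show that the first two rules save a constant fraction of $\Lambda$, and that the sample in Rule 3 is reliable when $\Lambda$ is small.

\begin{lemma}\label{easy}
$V_1+V_2\ge\Lambda/4$.
\end{lemma}
\begin{pfof}
Each $V_r$ is the integral over $z<\pi$ of $\sigma(z)=\sum_{i\in N_z}(x_i-x_i(z))$. We may ignore the finitely many $z$ that are costs.

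Consider Rule 1 and $u<z<\pi$. All $q$ units are bought from $N_z$. Let $U_i=a_i-x_i$ and $U=\sum_{i\in N_z}U_i=S(z)-q\ge q$. For $i\in N_z$ we have $x_i(z)\le\max(0,a_i-U)$. Hence
\[
\sigma(z)\ge\sum_{i\in N_z}\min(x_i,\,U-U_i).
\]
If $x_i\le U-U_i$ for all $i$, this sum is $q$. If that fails for exactly one $i$, the sum is $S(z)-a_i\ge T(z)$. If it fails for two sellers $i$ and $i'$, the sum is at least $2U-U_i-U_{i'}\ge U\ge q$. Since $q\ge T(z)/4$, we get $\sigma(z)\ge T(z)/4$ in all cases.

Consider Rule 2 and $z<u$. Let $a^*$ be the largest capacity in $N_z$. The lots of $N_z$ total $(S(z)+a^*)/4\le S(z)/2<q$, so all of them are filled. A member of $N_z$ who reports $z$ comes last in $N_z$. Hence $\sum_{i\in N_z}x_i(z)\le(S(z)+a^*-M(z))/4$, and $\sigma(z)\ge M(z)/4$.
\end{pfof}

\begin{lemma}\label{hard}
Let $\delta=1/128$. If $\Lambda\le\delta G$, then $\E[V_3]\ge G/512$.
\end{lemma}
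\begin{pfof}
Write $m(p)=\pi-p$. Since $M\le T$, we have $\int_{-\infty}^\pi M\le\delta G$. As $M$ is nondecreasing,
\begin{equation}\label{small}
M(p)\,m(p)\le\delta G\qquad\text{for all }p<\pi .
\end{equation}

\emph{Step 1: the split is balanced.}
Scan the sellers in order of cost, always holding aside one of largest capacity so far. Each arrival after the first releases one seller, either the newcomer or the one held before. Let $N_p^-$ be the set released by price $p$. It is $N_p$ without one largest seller. So $a(N_p^-)=T(p)$, and its members have capacity at most $M(p)$. If seller $i$ is released at price $t_i$, then
\begin{align*}
\sum_{i:\,t_i<\pi}a_i^2\,m(t_i)^2&=2\int_{-\infty}^\pi m(z)\sum_{i\in N_z^-}a_i^2\,dz\\
&\le2\int_{-\infty}^\pi m(z)T(z)M(z)\,dz\le2\delta G^2 .
\end{align*}
We use the H\'ajek--R\'enyi inequality \cite{hr}. For independent centered variables $\xi_k$ and positive nonincreasing weights $w_k$, it states that
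\[
\Pr\Bigl[\max_kw_k|\xi_1+\dots+\xi_k|\ge t\Bigr]\le t^{-2}\sum_kw_k^2\,\E[\xi_k^2].
\]
Apply it to the variables $\pm a_i$ in order of release, with weights $m(t_i)$. With probability at least $1-72\delta=7/16$,
\begin{equation}\label{balance}
m(p)\,\bigl|a(N_p^-\cap A)-a(N_p^-\cap B)\bigr|\le G/6\qquad\text{for all }p<\pi .
\end{equation}
Assume (\ref{balance}) from now on, and let $\alpha(p)=a(N_p^-\cap A)$.

\emph{Step 2: the sample finds useful prices.}
We have
\[
a(N_p^-\cap B)-M(p)\le T_B(p)\le a(N_p^-\cap B).
\]
At the price attaining $G$, this and (\ref{small}), (\ref{balance}) give $H(\pi)\ge(\frac12-\frac1{12}-\delta)G$. The slope of $H$ at $z$ is at most $T(z)$, so $H(u)\ge H(\pi)-\Lambda\ge(\frac5{12}-2\delta)G>0$.

Call $p$ \emph{useful} if it is optimal at some $z\in[u,\pi]$. A useful price has $p<\pi$ and $T_B(p)m(p)\ge H(u)$. By (\ref{balance}) and $T(p)m(p)\le G$,
\begin{equation}\label{useful}
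\Bigl(\frac14-2\delta\Bigr)G\le\alpha(p)\,m(p)\le\frac7{12}G\qquad\text{for useful }p.
\end{equation}

\emph{Step 3: the allocation drops at a useful price.}
Let $v$ be the priority of the last lot used. Then $v\le\pi$, because the base lots of $N_\pi$ total at least $q$. Only members of $N_v$ supply anything, and each supplies at most half his capacity. So $S(v)\ge2q$ and $v\ge u$.

Let $p_1\le p_2$ be the least and greatest prices optimal at $v$. Both are useful. Where $H$ is positive, it is a maximum of finitely many lines whose slopes strictly increase with their prices. Hence $p_1$ is optimal just below $v$, and no larger price is optimal anywhere below $v$. It follows that $\phi(c)<v$ for $c\le p_1$, that $\phi(c)=v$ for $p_1<c\le p_2$, and that $\phi(c)>v$ for $c>p_2$. The bonus lots in these three ranges are filled to fractions $1$, $\theta$ and $0$, for some $\theta\in[0,1]$.

Put $(p,\theta_0)=(p_2,0)$ if $\theta\ge\frac12$, and $(p,\theta_0)=(p_1,\theta)$ otherwise. The filled fraction is then at least $\theta_0+\frac12$ for costs up to $p$, and at most $\theta_0$ for costs above $p$.

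\emph{Step 4: one seller cannot remove the drop.}
Let $i\in N_p^-\cap A$ report a cost $z$ with $\pi-m(p)/4<z<\pi$. Let $\theta'$ be the fraction of his bonus lot that is then filled. We claim that $\theta'\le\theta_0+\frac1{16}$.

Suppose $\theta'>\theta_0$. The process still stops by priority $\pi$, so $\phi(z)\le\pi$. Also $\phi(z)\ge v\ge u$, because $z>p_1$. Take $p'\ge z$ optimal at $\phi(z)$. Then $p'$ is useful, $\phi(p')=\phi(z)$, and $m(p')\le m(p)/4$.

At most one member of $N_{p'}^-\setminus N_p^-$ has cost at most $p$, and his capacity is at most $M(p')$. By (\ref{small}) and (\ref{useful}), the members of $A$ with true costs in $(p,p']$ therefore have total capacity at least
\[
\alpha(p')-M(p')-\alpha(p)\ge\Bigl(1-12\delta-\frac7{12}\Bigr)\frac G{m(p)}\ge\frac G{4m(p)} .
\]
The deviation raises the filled fraction of their bonus lots from at most $\theta_0$ to at least $\theta'$. It can only delay the stop, so no lot of another seller is filled less than before. The total gain of the other sellers equals the loss of $i$, which is at most $a_i/2\le\delta G/(2m(p))$. Hence
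\[
(\theta'-\theta_0)\frac{G}{16\,m(p)}\le\frac{\delta G}{2\,m(p)},
\]
which gives $\theta'-\theta_0\le8\delta=\frac1{16}$, as claimed.

The base lot of $i$ was full before the deviation. So $x_i-x_i(z)\ge\frac{a_i}4(\frac12-\frac1{16})=\frac7{64}a_i$. Integrating over $z$, summing over $i$ and using (\ref{useful}), we get
\[
V_3\ge\frac7{64}\cdot\frac{\alpha(p)m(p)}4\ge\frac{105}{16384}\,G .
\]
This holds with probability at least $7/16$, and $V_3\ge0$ always. Hence $\E[V_3]\ge G/512$.
\end{pfof}

\begin{theorem}\label{cap}
Let the sellers have private costs and private divisible capacities that cannot be overstated. For every $d$ and every concave $R$, QFPAC is truthful, never loses money, and is $1536$-competitive against $\F^-$.
\end{theorem}
\begin{pfof}
By Lemmas~\ref{easy} and~\ref{hard}, $V_1+V_2+\E[V_3]\ge G/512$ whether or not $\Lambda\le G/128$. Each rule is used with probability $1/3$. With Lemma~\ref{captruth}, this shows that every market is $1536$-good. Apply Lemma~\ref{compose}.
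\end{pfof}

\begin{corollary}\label{share}
Take any prices $p$ and quantities $y_j\le S_j(p_j)$. Suppose that, in each market with $y_j>0$, no seller holds more than a share $\kappa<1$ of $S_j(p_j)$. Then the expected profit of QFPAC is at least $(1-\kappa)(R(y)-p\cdot y)/1536$. In particular, QFPAC is $1536(1+a_{\max}/a_{\min})$-competitive against the best prices that attract two sellers in every market used.
\end{corollary}
\begin{pfof}
The pairs $((1-\kappa)y_j,p_j)$ are allowed in $\F^-$, and $R((1-\kappa)y)\ge(1-\kappa)R(y)$ by concavity. With two willing sellers we may take $\kappa=a_{\max}/(a_{\max}+a_{\min})$.
\end{pfof}

For $d=1$ this gives the auction asked for in \cite{rmn}. If units are indivisible, interpolate $R$ linearly, and round the allocations at random so that their means are kept and their sum is $\lfloor q\rfloor$ or $\lceil q\rceil$. The expected profit is unchanged, and the auction is truthful in expectation.

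\section{Sellers with Matroid Structure}

\subsection{Setup}

Capacities are again one, but the sellers $N$ of a market now form a matroid $\M$ of positive rank, with rank function $r$. One unit of the input is a basis. Buying $q$ units means choosing $x\in[0,1]^N$ that is a nonnegative combination of indicator vectors of bases, with total weight $q$.

Let $\M^l$ be the matroid whose independent sets are the unions of $l$ independent sets of $\M$. By the matroid union theorem \cite[Chapter 42]{sch}, the rank of $X$ in $\M^l$ is
\begin{equation}\label{union}
\min_{Y\subseteq X}\ \bigl(|X\setminus Y|+l\,r(Y)\bigr).
\end{equation}
The minimized function is submodular, so it has a smallest minimizer $D_l(X)$.

Call $X$ \emph{$l$-rich} if it contains $l$ disjoint bases of $\M$ even after any one element is deleted. For such $X$, let $W_l(X)$ be the cheapest union of $l$ disjoint bases in $X$, found by the greedy algorithm in $\M^l$. The VCG auction buys this set and pays each winner his threshold, the highest cost up to which he would still win. Write $l\,\tau_l(X)$ for its total payment. We omit $X$ when $X=N$. As before, $X_t=\{i\in X:c_i\le t\}$. The next lemma collects standard facts.

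\begin{lemma}\label{facts}
\begin{enumerate}
\item[(a)] $D_l(X)$ consists of the elements of $X$ that are spanned in $\M^l$ by the rest of $X$. It grows with $X$ and shrinks as $l$ grows.
\item[(b)] Let $X$ be $l$-rich, and partition $W_l(X)$ into $l$ bases. For every $t$, each of them meets $D_l(X_t)$ in a basis of $D_l(X_t)$. The thresholds in each of them sum to $\tau_l(X)$.
\item[(c)] If $X$ is $l$-rich and $N$ is $k$-rich, then
\begin{equation}\label{diff}
\tau_k-\tau_l(X)=\int_{-\infty}^\infty\bigl(r(D_l(X_t))-r(D_k(N_t))\bigr)\,dt .
\end{equation}
Moreover $\tau_l(X)\ge\tau_l$, both $\tau_l$ and $W_l$ are nondecreasing in $l$, and they satisfy (L1).
\end{enumerate}
\end{lemma}
\begin{pfof}
(a) By (\ref{union}), deleting $i$ lowers the rank of $X$ exactly when some minimizer omits $i$. This gives the description, and with it the monotonicity in $X$. Let $l<k$. By submodularity, intersecting a set $Y$ with $D_l(X)$ does not raise $|X\setminus Y|+l\,r(Y)$. It does not raise $(k-l)r(Y)$ either. Hence $D_k(X)\subseteq D_l(X)$.

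(b) The set $W_l(X)\cap X_t$ is a basis of $X_t$ in $\M^l$. So it contains $X_t\setminus D_l(X_t)$ and exactly $l\,r(D_l(X_t))$ elements of $D_l(X_t)$. Each of the $l$ bases holds at most $r(D_l(X_t))$ of these elements, and therefore exactly that many. A winner $i$ has threshold at most $t$ if and only if $i\in X_t$ and $X_t\setminus\{i\}$ spans him in $\M^l$, that is, $i\in D_l(X_t)$. So in each basis the number of thresholds up to $t$ is $r(D_l(X_t))$, and all the bases have the same sum.

(c) Integrating these counts gives (\ref{diff}). With (a), the counts also show that $\tau_l(X)\ge\tau_l$ and that $\tau_l$ is nondecreasing in $l$ and in the costs. Let $X'$ consist of $i$ and all sellers ranked before him. Then $i\in W_l$ if and only if $i\notin D_l(X')$, so the sets $W_l$ are nested. A winner who lowers his cost leaves $W_l$ unchanged. He also leaves the thresholds unchanged, since each is the cost of the cheapest loser who can replace that winner in $W_l$.
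\end{pfof}

\subsection{Prior-Free Benchmark}

Let $K$ be the largest $l$ for which $N$ is $l$-rich. The benchmark $\F^{\mathrm{VCG}}$ allows the pairs $(y,\tau_l)$ with $1\le l\le K$ and $y\le l$. It is at least the profit of running, in each market, the VCG auction for a number of bases chosen with hindsight. For $d=1$ that profit is the benchmark of \cite{cfhk}. Here $G(\pi)=\max(0,\max_ll(\pi-\tau_l))$.

\subsection{Quantity-First Procurement Auction for Matroids (QFPAM)}

The ladder has one level for each $k\le K$ in $\{1,2^9,2^{10},2^{11},\dots\}$, with price $\tau_k$ and shortlist $W_k$. Level $1$ buys the basis $W_1$. A level $k\ge2^9$ buys $k/2$ units by one of two rules, chosen by a fair coin.
\begin{enumerate}
\item Buy $x=\frac12\one_{W_1}+\frac{k-1}{2k}\one_{W_k}$.
\item Partition $W_k$ into bases $C_1,\dots,C_k$, in a way that depends only on the set $W_k$. Assign each whole basis to $A$ or $B$ by a fair coin, and let $k_A$ and $k_B$ count the bases on each side. Among the powers of two with $32\le h<k_B$, take the least maximizer of $h(\tau_k-\tau_h(B))$. Put $b=h/8$ and buy
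\[
x=\tfrac12\one_B+\tfrac12\Bigl(1-\frac b{k_A}\Bigr)\one_A+\tfrac12\one_{W_b(A)} .
\]
If there is no such $h$, or if $b\ge k_A$, buy $x=\frac12\one_{W_k}$.
\end{enumerate}
Because whole bases are sampled, each side can deliver whatever the rank is. The next lemma shows that each side also keeps a share of the savings. Fix a level $k\ge2^9$, and write $\mu_l=\tau_k-\tau_l$.

\begin{lemma}\label{split}
Let $1\le l<k$. There are weights $g_1,\dots,g_k\in[0,\mu_l]$, with sum $l\mu_l$, that have the following property. If $X$ is a union of more than $b\ge1$ of the bases $C_e$, and $g(X)$ is their total weight, then $\tau_b(X)\le\tau_k$ and
\[
g(X)\le b\,\mu_l+l\bigl(\tau_k-\tau_b(X)\bigr).
\]
\end{lemma}
\begin{pfof}
Let $Z_t=D_k(N_t)$ and $F_t=D_l(N_t)$, so that $Z_t\subseteq F_t$. Put $n_t=r(F_t)-r(Z_t)$. By (\ref{diff}), $\int n_t\,dt=\mu_l$.

By Lemma~\ref{facts}, $W_l\subseteq W_k$ contains $l$ disjoint bases of $F_t$. From each of them choose a basis of $F_t\setminus Z_t$ in the contraction $\M/Z_t$. Let $I_t$ be the union of these, chosen as a function of $N_t$. Then $|I_t|=l\,n_t$. Each $C_e$ has $r(Z_t)$ elements in $Z_t$ and at most $r(F_t)$ in $F_t$, so $|C_e\cap I_t|\le n_t$. The weights $g_e=\int|C_e\cap I_t|\,dt$ therefore have the stated range and sum.

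Let $Y=D_b(X_t)$. The set $X\cap Z_t$ is a union of more than $b$ disjoint bases of $Z_t$. So each of its elements is spanned in $\M^b$ by the others, and lies in $Y$. Thus $Y$ spans $Z_t$ in $\M$, and (\ref{diff}) gives $\tau_b(X)\le\tau_k$.

Since $I_t$ is a union of $l$ independent sets of $\M/Z_t$, we have $|Y\cap I_t|\le l(r(Y)-r(Z_t))$. Let $J=(X\cap I_t)\setminus Y$. As $Y$ is a minimizer in (\ref{union}) for $X_t$ and $b$, and $Y$ spans $Z_t$,
\[
|J|\le b\bigl(r(Y\cup J)-r(Y)\bigr)\le b\bigl(r(Z_t\cup J)-r(Z_t)\bigr)\le b\,n_t .
\]
Hence $|X\cap I_t|\le b\,n_t+l(r(Y)-r(Z_t))$. Integrate over $t$ and apply (\ref{diff}).
\end{pfof}

\begin{theorem}\label{mat}
Let each market be a matroid of sellers with divisible unit capacities. For every $d$ and every concave $R$, QFPAM is truthful, never loses money, and is $2^{16}$-competitive against $\F^{\mathrm{VCG}}$.
\end{theorem}
\begin{pfof}
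We check the ladder with $\gamma=2^{16}$. Lemma~\ref{facts} gives (L1). We have $G(\tau_1)=0$. Between $\tau_k$ and the price of the next level, the slope of $G$ is at most $2^9$ if $k=1$, and at most $2k$ otherwise. This gives (L3). Level $1$ is a VCG auction with saving $0=G(\tau_1)$.

Fix $k\ge2^9$. The first rule is a nonnegative combination of two VCG rules. It is monotone, and its saving is $\mu_1/2$.

Consider the second rule. While a seller remains in $W_k$, his report affects neither $\tau_k$ nor the sets $A$ and $B$. If he is in $B$, his allocation is constant. If he is in $A$, he does not affect $b$, and membership in $W_b(A)$ is monotone. So this rule is monotone too. By Lemma~\ref{facts}(b), the first two terms of $x$ cost $\frac12(k-b)\tau_k$. The third costs at most $\frac12b\,\tau_b(A)$. The saving is thus at least $\frac12b(\tau_k-\tau_b(A))$, which is nonnegative by Lemma~\ref{split}. In the default case the saving is $0$.

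It remains to bound the mean saving. Let $G=G(\tau_k)=l^*\mu_{l^*}$, where $l^*<k$. Note that $\mu_l$ is nonincreasing in $l$. If $l^*<256$, the first rule saves at least $G/512$, which suffices. Assume that $l^*\ge256$.

For each power of two $l$ with $32\le l<k$, take the weights of Lemma~\ref{split}. Then $g(A)$ has mean $l\mu_l/2$ and variance at most $l\mu_l^2/4$. By Chebyshev's inequality, both $g(A)$ and $g(B)$ are at least $l\mu_l/4$, except with probability at most $4/l$. Likewise $k_A,k_B\ge k/4$, except with probability at most $4/k$. These probabilities sum to less than $1/2$. If none of the exceptions occurs, Lemma~\ref{split} with $b=l/8$ gives
\begin{equation}\label{transfer}
\frac l8\bigl(\tau_k-\tau_{l/8}(X)\bigr)\ge\frac{l\mu_l}{64}\qquad\text{for }X\in\{A,B\}\text{ and all such }l .
\end{equation}

Apply (\ref{transfer}) to $B$ and the largest power of two $l\le l^*$. This $l$ has $l\mu_l\ge G/2$ and $32\le l/8<k_B$. So the rule finds an $h$, and
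\[
h\mu_h\ge h\bigl(\tau_k-\tau_h(B)\bigr)\ge G/2^7 .
\]
Also $b=h/8<k_A$. Applying (\ref{transfer}) to $A$ with $l=h$ gives $b(\tau_k-\tau_b(A))\ge G/2^{13}$. So the second rule saves at least $G/2^{14}$ with probability at least $1/2$. It is used with probability $1/2$, which proves (L2). Lemmas~\ref{compose} and~\ref{ladder} finish the proof.
\end{pfof}

\begin{corollary}\label{trees}
Let a buyer with concave revenue procure whole disjoint bases of one matroid of indivisible sellers. There is an auction, truthful in expectation, whose expected profit is at least $2^{-16}\max_{l\le K}(R(l)-l\tau_l)$.
\end{corollary}
\begin{pfof}
Interpolate $R$ linearly and run QFPAM. All level quantities are integers, so Phase I returns an integer $q$. By (\ref{union}), the allocation $x$ lies in the base polytope of $\M^q$. Draw a union of $q$ disjoint bases with marginals $x$, and pay each selected seller $P_i/x_i$. Expected utilities and expected profit are unchanged.
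\end{pfof}

\section{Conclusion and Future Work}

For divisible inputs and concave revenue, complementarity between markets costs a prior-free buyer at most a constant factor against the benchmarks considered here. Since Lemma~\ref{compose} treats each market separately, markets of the three kinds can also be mixed in one instance.

Several questions remain open. The optimal ratio for unit capacities lies between $2.42$ and $5.86$, and we do not know whether it depends on $d$ at all. It would be useful to reduce the constants in Theorems~\ref{cap} and~\ref{mat}, and to decide whether the ratio can tend to $1$ in thick markets uniformly in $d$. Finally, our proofs do not cover sellers who supply several inputs or whose costs are nonlinear.

\begin{thebibliography}{99}

\bibitem{ah} Aggarwal, G., Hartline, J.D.: Knapsack auctions. In: SODA (2006)

\bibitem{at} Archer, A., Tardos, \'E.: Truthful mechanisms for one-parameter agents. In: FOCS (2001)

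\bibitem{ablv} Azar, Y., Buchbinder, N., Levin, R., Vardi, O.: Competitive bundle trading. arXiv:2507.23047 (2025)

\bibitem{bnp} Babaioff, M., Nisan, N., Pavlov, E.: Mechanisms for a spatially distributed market. In: ACM EC (2004)

\bibitem{bw} Babaioff, M., Walsh, W.E.: Incentive-compatible, budget-balanced, yet highly efficient auctions for supply chain formation. Decision Support Systems 39 (2005)

\bibitem{cfhk} Cary, M.C., Flaxman, A.D., Hartline, J.D., Karlin, A.R.: Auctions for structured procurement. In: SODA (2008)

\bibitem{cll} Chen, J., Li, B., Li, Y.: Approximately maximizing the broker's profit in a two-sided market. arXiv:1905.09347 (2019)

\bibitem{cgl} Chen, N., Gravin, N., Lu, P.: Optimal competitive auctions. In: STOC (2014). arXiv:1401.0880

\bibitem{dghk} Deshmukh, K., Goldberg, A.V., Hartline, J.D., Karlin, A.R.: Truthful and competitive double auctions. In: ESA (2002)

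\bibitem{dhy} Devanur, N.R., Hartline, J.D., Yan, Q.: Envy freedom and prior-free mechanism design. Journal of Economic Theory 156 (2015)

\bibitem{ghksw} Goldberg, A.V., Hartline, J.D., Karlin, A.R., Saks, M., Wright, A.: Competitive auctions. Games and Economic Behavior 55 (2006)

\bibitem{ggp} Gonen, M., Gonen, R., Pavlov, E.: Generalized trade reduction mechanisms. In: ACM EC (2007)

\bibitem{hr} H\'ajek, J., R\'enyi, A.: Generalization of an inequality of Kolmogorov. Acta Math. Acad. Sci. Hungar. 6 (1955)

\bibitem{ik} Iyengar, G., Kumar, A.: Optimal procurement mechanisms for divisible goods with capacitated suppliers. Review of Economic Design 12 (2008)

\bibitem{mcafee} McAfee, R.P.: A dominant strategy double auction. Journal of Economic Theory 56 (1992)

\bibitem{myerson} Myerson, R.B.: Optimal auction design. Mathematics of Operations Research 6 (1981)

\bibitem{rmn} Ray, A., Mandal, D., Narahari, Y.: Profit maximizing prior-free multi-unit procurement auctions with capacitated sellers. arXiv preprint (2015)

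\bibitem{rock} Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)

\bibitem{sch} Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)

\end{thebibliography}

\end{document}
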